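# Truncated Empirical Bayes Forecasts Using Many Predictors: A Short Proof of a Corrected Knox–Stock–Watson Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Knox, Stock and Watson (2000) study a regression in which the number of orthonormal predictors is proportional to the sample size $T$. Their main theorem states that a deconvolution empirical Bayes estimator asymptotically attains the Gaussian Bayes risk, even if the errors are not Gaussian. Read literally, the statement is false: the estimator can have infinite risk, and its frequency cutoff cannot grow arbitrarily fast. This paper gives a short proof after repairing these two points. The estimates are truncated at a constant that bounds the support of the prior, and the effective cutoff diverges at a rate $o(T^{1/3})$, an order that cannot be improved. Under slightly stronger tuning conditions, the proof also covers the data-based truncation used in the original simulations. Of the four original assumptions, only two are needed: finite fourth moments, and a bounded prior density with compact support.

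Key Words: Large model forecasting, deconvolution, Tweedie's formula

JEL Codes: C11, C14, C53

## 1. Introduction

A forecaster with 400 monthly observations and 200 candidate predictors pays heavily for estimating every coefficient by ordinary least squares (OLS). Knox, Stock and Watson (2000), henceforth KSW, propose to learn the distribution of the coefficients from the data and to shrink the OLS estimates accordingly. Their model is

$$y_{t+1}=\beta'X_t+\epsilon_{t+1},\qquad t=1,\ldots,T,\tag{1.1}$$

with $k$ orthonormal predictors and $k$ proportional to $T$. Under their normalization, using an estimate $\tilde\beta$ adds $E(\tilde\beta-\beta)'(\tilde\beta-\beta)$ to the mean squared forecast error.

KSW estimate the prior by Fourier deconvolution, as in Fan (1991) and Diggle and Hall (1993), and insert the result into the Gaussian posterior mean. Their theorem 1 asserts that the Bayes risk of this empirical Bayes (EB) estimator converges to that of the Gaussian problem with a known prior. The proof they outline embeds the joint law of the OLS estimates in $\Re^\infty$, compares it with a product measure using the Arzelà–Ascoli theorem, splits the risk into three terms, and extends the consistency proof of Diggle and Hall.

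The proof given here uses none of these steps. It rests on two observations. First, the posterior mean convolves the estimated prior with the same normal density that was removed in estimating it. The deconvolution therefore cancels exactly, and the estimated prior need not be consistent. Second, the average risk is the risk at one coordinate chosen at random. A variance calculation involving two coordinates at a time shows that Slutsky's theorem applies at that coordinate.

The statement itself needs repair. A Gaussian example below satisfies all four of KSW's assumptions and has infinite risk, because the estimated prior can be negative and the denominator of the EB estimator can vanish. KSW truncate their estimates in their simulations, but not in their theorem. The same example shows that some restriction on the frequency cutoff is needed even after truncation. With these two repairs, their conclusion is proved here without their assumptions 3 and 4.

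Several ingredients are borrowed. The expression of the posterior mean through the marginal density is Tweedie's formula (Robbins [1956], Efron [2011]). For independent Gaussian observations, Zhang (1997) combined it with a Fourier kernel, and Brown and Greenshtein (2009) with a Gaussian kernel and truncation. After the cancellation, the KSW estimator is a close relative of Zhang's. The asymptotic normality of the empirical distribution of orthogonal weighted sums, of which lemma 1 below is a quantitative form, is known from Freedman and Lane (1980) and Bercu and Bryc (2007).

The closest recent work concerns a different estimator, nonparametric maximum likelihood. Han and Zhang (2026) obtain rates for correlated Gaussian observations using a Brascamp–Lieb inequality. Chen, Deb and Ignatiadis (2026) obtain consistency and rates for approximately normal observations, including OLS estimates, and stress that coordinatewise normal approximation is enough. Both papers also use a randomly chosen coordinate. A later version of KSW (Knox, Stock and Watson [2001]) adds equivariance and minimax results. I have consulted only its abstract. The counterexample and the comparison of proofs refer to the January 2000 draft, and no priority over the later version is claimed for relaxing its assumptions.

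Section 2 sets out the estimators and the results, and section 3 concludes. Complete proofs are in appendix A.

## 2. Assumptions and Theoretical Results

### 2.1 Asymptotic nesting

The setting is that of KSW. Let $X'X/T=I_k$ and $k=\rho T$, where $0<\rho<1$ and integer constraints are ignored. Let $\beta=b/\sqrt T$, where $b_1,\ldots,b_k$ are i.i.d. with density $g$. The errors are i.i.d. with mean zero and variance $\sigma^2>0$, and $b$, $X$ and $\epsilon$ are independent. Limits are taken as $T\to\infty$, with $g$ and the error distribution fixed.

The OLS estimator of $b_j$ is

$$\hat b_j=b_j+u_j,\qquad u_j=\sum_{t=1}^T a_{jt}\epsilon_{t+1},\qquad a_{jt}=X_{jt}/\sqrt T,\tag{2.1}$$

and the vectors $a_1,\ldots,a_k$ are orthonormal. Let $\hat\sigma^2$ be the sum of squared residuals divided by $T-k$. The Bayes risk of an estimator $\tilde b$ is

$$r_g(\tilde b,f_k)=\rho k^{-1}\sum_{j=1}^kE(\tilde b_j-b_j)^2.\tag{2.2}$$

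The argument $f_k$ indicates that the expectation uses the true error distribution. It is replaced by $\phi_k$ when the errors are $N(0,\sigma^2)$.

### 2.2 Estimators

Let $\phi$ and $\hat\phi$ be the $N(0,\sigma^2)$ and $N(0,\hat\sigma^2)$ densities, let $m=\phi*g$, and write $\chi_f(s)=\int e^{-isx}f(x)dx$. The normal Bayes estimator is $\hat b_j^{NB}=\delta(\hat b_j)$, where

$$\delta(x)=\frac{\int z\phi(x-z)g(z)dz}{\int\phi(x-z)g(z)dz}=x+\sigma^2\frac{m'(x)}{m(x)}.\tag{2.3}$$

The second equality holds because $\sigma^2\phi'(x-z)=(z-x)\phi(x-z)$.

The kernel estimator of $m$ and the deconvolution estimator of $g$ are

$$\hat m(x)=\frac1{kh}\sum_{j=1}^kK\Big(\frac{x-\hat b_j}{h}\Big),\qquad \hat g(x)=\frac1{2\pi}\int_{-p}^{p}e^{isx}\frac{\chi_{\hat m}(s)}{\chi_{\hat\phi}(s)}ds.\tag{2.4}$$

Here $K$ is integrable with $\int K=1$, and $h=h_T\to0$ and $p=p_T\to\infty$ are nonrandom. Section 2.4 allows other choices of $\hat m$. The estimator in KSW's theorem is

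$$\hat b_j^{EB}=\frac{\int z\hat\phi(\hat b_j-z)\hat g(z)dz}{\int\hat\phi(\hat b_j-z)\hat g(z)dz}.\tag{2.5}$$

If $\hat\sigma$ or the denominator is zero, set $\hat b_j^{EB}=\hat b_j$. Its truncation at level $M$ is

$$\hat b_j^{M}=\max\{-M,\min(M,\hat b_j^{EB})\}.$$

The function $\hat g$ is bounded, so the calculation in (2.3) applies to it too. Convolution with $\hat\phi$ cancels the factor $1/\chi_{\hat\phi}$ in (2.4), and therefore

$$\hat b_j^{EB}=\hat b_j+\hat\sigma^2\frac{\tilde m'(\hat b_j)}{\tilde m(\hat b_j)},\qquad \tilde m(x)=(\hat\phi*\hat g)(x)=\frac1{2\pi}\int_{-p}^pe^{isx}\chi_{\hat m}(s)ds.\tag{2.6}$$

Both the cutoff and the kernel suppress high frequencies in $\tilde m$. Their joint effect is measured by the *effective cutoff* $q$, defined by

$$q^3=\sup_{|s|\le p}|s^3\chi_K(hs)|.\tag{2.7}$$

Always $q\to\infty$ and $q=O(p)$. If $s^3\chi_K(s)$ is bounded, then also $q=O(1/h)$.

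### 2.3 Results

The two assumptions are the first two of KSW.

**Assumption 1.** $\sup_{j,t,T}EX_{jt}^4<\infty$ and $E\epsilon_t^4<\infty$.

**Assumption 2.** The density $g$ is bounded and vanishes outside some interval $[-B,B]$.

KSW make two more. Their assumption 3 is that $E[\hat m(x)-m(x)]^2\to0$ for each $x$. Their assumption 4 requires the ratio of the joint density of $\hat b-b$ to the product of its marginals to be equicontinuous and dominated on $\Re^\infty$. Neither is used in theorem 1.

**Proposition 1.** *Under assumption 1, $E(\hat\sigma^2-\sigma^2)^2=O(1/T)$.*

**Theorem 1.** *Suppose that assumptions 1 and 2 hold, $h\to0$, $p\to\infty$, and $q=o(T^{1/3})$.*

*(a) For every constant $A\ge4B^2$, the untruncated estimator satisfies*

$$\rho k^{-1}\sum_{j=1}^kE\min\{A,(\hat b_j^{EB}-b_j)^2\}-r_g(\hat b^{NB},\phi_k)\to0.$$

*(b) For every constant $M\ge B$,*

$$r_g(\hat b^{M},f_k)-r_g(\hat b^{NB},\phi_k)\to0.\tag{2.8}$$

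*(c) The limit (2.8) also holds for $M=\max_j|\hat b_j|$, provided that $K\ge0$, $q=O(T^\gamma)$ for some $\gamma<1/3$, and $p^2/\log\log T\to\infty$.*

Three comments may help in reading the theorem. First, part (a) leaves the estimator unchanged and trims the loss, a standard device in asymptotic risk calculations (cf. Hansen [2016]). Parts (b) and (c) use the untrimmed risk. The truncation in (c) is the one in section 3.1 of KSW, and it requires no knowledge of $B$.

Second, the tuning conditions cover the usual choices. Gaussian deconvolution ordinarily takes $p$ of order $\sqrt{\log T}$, which meets all of the rate conditions for any $h\to0$. Alternatively, KSW's $t_5$ kernel with a nonrandom bandwidth of their order $T^{-2/7}$ gives $q=O(T^{2/7})$. In that case $p$ may grow arbitrarily fast.

Third, the dependence among the predictors is restricted only by orthonormality, and the errors need not have a density.

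The next result shows that the added conditions cannot simply be dropped.

**Proposition 2.** *Let $\epsilon_t$ be $N(0,1)$, let $g$ be uniform on $[-1,1]$, and let*

$$X_{jt}=\sqrt2\cos\frac{\pi j(t-1/2)}{T},\qquad K(x)=\frac{1-\cos x}{\pi x^2},\qquad h=T^{-1/3}.$$

*Then all four assumptions of KSW hold, and:*

*(a) If $p\to\infty$ and $p=o(T^{1/3})$, then $r_g(\hat b^{EB},f_k)=\infty$ for all large $T$.*

*(b) If $p\ge T^{1/3}$, then $q^3=27T/256$, and (2.8) fails for every constant $M\ge1$ and for $M=\max_j|\hat b_j|$.*

*(c) For $M=\max_j|\hat b_j|$, there is a sequence $p\to\infty$ with $p\le\log T$ along which $r_g(\hat b^M,f_k)\to\infty$.*

### 2.4 Other estimators of the marginal

With a more slowly growing cutoff, the argument extends beyond nonrandom bandwidths.

**Proposition 3.** *Suppose that assumptions 1 and 2 hold and $p\to\infty$. The conclusions of theorem 1(a) and (b) hold in each of the following cases.*

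*(i) The bandwidth in (2.4) depends on the data, $h\to0$ in probability, and $p=o(T^{1/4})$.*

*(ii) The estimator $\hat m$ is any random probability density, and $p^2\alpha_T\to0$, where $\alpha_T=E\int|\hat m-m|$.*

*In case (ii), KSW's assumption 3 implies $\alpha_T\to0$, so every sufficiently slow cutoff qualifies.*

## 3. Discussion and Conclusion

The KSW estimator is defined through an ill-posed inverse problem, but by (2.6) it is an ordinary kernel estimator of a score. This explains the exponent in theorem 1: $q^3/T\to0$ is the familiar condition for estimating the derivative of a density with bandwidth $1/q$. It also explains why no assumption on the joint density of the OLS estimates is needed, since the variance of a kernel estimator involves only pairs of observations.

Proposition 2(b) shows that $o(T^{1/3})$ cannot be replaced by $O(T^{1/3})$. Proposition 2(c) shows that the data-based truncation needs some lower bound on the growth of $p$. The particular bound in theorem 1(c) is not claimed to be the weakest possible.

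## Appendix A: Proofs of Theorems

Throughout, $C$ and $c$ are positive constants that do not depend on $T$, and $E_X$ is expectation given $X$. The index $J$ is uniform on $\{1,\ldots,k\}$ and independent of everything else.

Two classical inequalities are used. Let $S=\sum Z_t$ be a finite sum of independent variables with mean zero. Put $V=ES^2>0$ and $\Lambda=V^{-3/2}\sum E|Z_t|^3$.

*Esseen's inequality* (Petrov [1975], chapter V, lemma 1). For $|s|\le1/(4\Lambda)$,

$$|Ee^{isS/\sqrt V}-e^{-s^2/2}|\le16\Lambda|s|^3e^{-s^2/3}.$$

*The Fuk–Nagaev inequality* (Nagaev [1979], corollary 1.8), needed only for theorem 1(c). With absolute constants, for $z>0$,

$$P(|S|>z)\le2e^{-cz^2/V}+Cz^{-4}\sum EZ_t^4.$$

**Proof of proposition 1.** Write $(T-k)\hat\sigma^2=\epsilon'Q\epsilon$, where $Q=I-XX'/T$ is a projection of rank $T-k$. Given $X$, this quadratic form has mean $(T-k)\sigma^2$ and variance

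$$\operatorname{var}(\epsilon_t^2)\sum_tQ_{tt}^2+2\sigma^4\sum_{t\ne t'}Q_{tt'}^2\le C\operatorname{tr}Q^2=C(T-k).\qquad\square$$

Now define

$$\hat\chi(s)=k^{-1}\sum_je^{-is\hat b_j},\qquad \ell_j=\sum_t|a_{jt}|^3,\qquad\lambda=k^{-1}\sum_j\ell_j^2.$$

By Cauchy–Schwarz $\ell_j^2\le\sum_ta_{jt}^4$, so assumption 1 gives $E\lambda\le C/T$.

**Lemma 1.** *Under assumption 1, $u_J\Rightarrow N(0,\sigma^2)$, and for every $s$,*

$$E_X|\hat\chi(s)-\chi_m(s)|^2\le C\big(k^{-1}+\lambda^{1/2}e^{-cs^2}+\lambda^2s^4|\chi_g(s)|^2\big).\tag{A.1}$$

*Proof.* Put $\xi_j=e^{-isu_j}-\chi_\phi(s)$. Given $(X,\epsilon)$, $\hat\chi(s)$ is an average of independent terms of modulus one, and its mean is $\chi_m(s)+\chi_g(s)k^{-1}\sum\xi_j$. So the left side of (A.1) is at most

$$k^{-1}+|\chi_g(s)|^2E_X\Big|k^{-1}\sum_j\xi_j\Big|^2.$$

Call $j$ *good* if $|s|\ell_j\le c_0$, for a small constant $c_0$. The other indices form a fraction at most $s^2\lambda/c_0^2$ of the total, so they contribute at most $Cs^2\lambda$ to $|k^{-1}\sum\xi_j|$.

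Given $X$, the sum $u_j$ has $V=\sigma^2$ and $\Lambda\le C\ell_j$. For $j\ne l$, the sum $u_j-u_l$ has $V=2\sigma^2$ by orthogonality, and $\Lambda\le C(\ell_j+\ell_l)$. For good $j\ne l$, Esseen's inequality therefore gives $|E_X\xi_j|\le C\ell_je^{-cs^2}$ and

$$|E_X\xi_j\bar\xi_l|=\big|E_Xe^{-is(u_j-u_l)}-\chi_\phi(s)^2-\chi_\phi(s)E_X(\xi_j+\bar\xi_l)\big|\le C(\ell_j+\ell_l)e^{-cs^2}.$$

Hence $E_X|k^{-1}\sum_{\rm good}\xi_j|^2\le4/k+C\lambda^{1/2}e^{-cs^2}$, which proves (A.1). The same bounds give $|E\xi_J|\le CE(\lambda^{1/2}+s^2\lambda)\to0$, which proves the first claim. $\square$

Taking square roots in (A.1) and then expectations gives

$$E|\hat\chi(s)-\chi_m(s)|\le C\big(T^{-1/2}+T^{-1/4}e^{-cs^2}+s^2/T\big).\tag{A.2}$$

Let $K_h=K(\cdot/h)/h$ and $m_h=K_h*m$. Because $m$ and $m'$ are bounded and uniformly continuous, $m_h\to m$ and $m_h'\to m'$ uniformly. Put

$$\Delta=\tilde m-m_h,\qquad D=|\Delta(\hat b_J)|+|\Delta'(\hat b_J)|.$$

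**Lemma 2.** *Under the hypotheses of theorem 1, $ED\le C\eta$ for large $T$, where*

$$\eta=(q^3/T)^{1/2}+T^{-1/4}+e^{-cp^2}.$$

*Proof.* Let $w(s)=\mathbf 1(|s|\le p)\chi_K(hs)$ and $L(x)=(2\pi)^{-1}\int e^{isx}w(s)ds$. Then $\tilde m(x)=k^{-1}\sum_jL(x-\hat b_j)$, and $\Delta$ has Fourier transform

$$w(s)[\hat\chi(s)-\chi_m(s)]-\mathbf 1(|s|>p)\chi_K(hs)\chi_m(s).\tag{A.3}$$

By (2.7), $|w(s)|\le C\min(1,q^3/|s|^3)$. So, once $q\ge1$,

$$\int(1+|s|)|w|\le Cq^2,\qquad\int(1+s^2)|w|^2\le Cq^3,\qquad(1+s^2)s^4|w(s)|^2\le Cq^6.$$

Write $\|f\|^2=\int(f^2+f'^2)$. Since $g$ is a bounded density, $g$ and $\chi_g$ are square integrable. Plancherel's identity, (A.1) and $|\chi_m|\le\chi_\phi$ now give

$$E_X\|\Delta\|^2\le C\big(q^3/k+\lambda^{1/2}+\lambda^2q^6+e^{-cp^2}\big).$$

Taking square roots and then expectations yields $E\|\Delta\|\le C\eta$.

To evaluate $\Delta$ at $\hat b_j$, remove the $j$th term. Neither $\Delta_j=\Delta-k^{-1}L(\cdot-\hat b_j)$ nor $u_j$ involves $b_j$. Integrating over $b_j$ first and using Cauchy–Schwarz,

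$$E(|\Delta_j|+|\Delta_j'|)(\hat b_j)=E\int(|\Delta_j|+|\Delta_j'|)(z+u_j)\,g(z)dz\le CE\|\Delta_j\|\le C(\eta+\|L\|/k).$$

The removed term contributes $(|L(0)|+|L'(0)|)/k$. Both this and $\|L\|/k$ are at most $Cq^2/k\le C\eta$. Averaging over $j$ completes the proof. $\square$

**Proof of theorem 1(a) and (b).** Let $b^*$ have density $g$, and let $Y=b^*+\sigma Z$ with $Z$ an independent standard normal. Then

$$r_g(\hat b^{NB},\phi_k)=\rho E(\delta(Y)-b^*)^2,\qquad r_g(\tilde b,f_k)=\rho E(\tilde b_J-b_J)^2.$$

The variable $b_J$ has density $g$ and is independent of $u_J$, so lemma 1 gives $(b_J,\hat b_J)\Rightarrow(b^*,Y)$. By lemma 2,

$$\tilde m(\hat b_J)-m(\hat b_J)\to0\quad\text{and}\quad\tilde m'(\hat b_J)-m'(\hat b_J)\to0\quad\text{in probability}.\tag{A.4}$$

The functions $m$ and $m'$ are continuous, and $m>0$. Thus (2.6), proposition 1 and Slutsky's theorem give

$$(b_J,\hat b_J^{EB})\Rightarrow(b^*,\delta(Y)).\tag{A.5}$$

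The losses in (a) and (b) are bounded continuous functions of this pair on $[-B,B]\times\Re$, so their expectations converge. Finally, $|\delta|<B$, because $\delta(x)$ is the mean of a density on $[-B,B]$. Neither trimming nor truncation therefore affects the limit. $\square$

**Proof of theorem 1(c).** Let $M=\max_j|\hat b_j|$. First, $P(M\le B)\to0$. Otherwise, along a subsequence, (A.2) would give $E[\hat\chi(s)\mid M\le B]\to\chi_m(s)$ for all $s$. The conditional law of $\hat b_J$, which is carried by $[-B,B]$, would then converge to $m$, which is not.

Since $|\delta|<B$, it follows from (A.5) that $P(\hat b_J^M\ne\hat b_J^{EB})\to0$. It remains to show that $(\hat b_J^M)^2$ is uniformly integrable. Define the event

$$G=\{D\le m_h(\hat b_J)/2,\ \hat\sigma^2\le2\sigma^2\}.$$

The Fuk–Nagaev inequality, applied given $X$ and then averaged, gives a constant $c_1>0$ such that

$$P(|\hat b_j|>z)\le2e^{-c_1z^2}+C/(Tz^4),\qquad z\ge2B.\tag{A.6}$$

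*On $G$.* Write $m_h=\phi*g_h$, where $g_h=K_h*g$ is a probability density. For large $T$, $g_h$ puts mass at least $1/2$ on $[-B-\sigma,B+\sigma]$. Let $v=|x|+B+\sigma$. Since $z\phi(z)$ decreases for $z\ge\sigma$, we have $|z|\phi(z)\le v\phi(z)+v\phi(v)$ for all $z$. Hence

$$m_h(x)\ge\phi(v)/2,\qquad\sigma^2|m_h'(x)|\le vm_h(x)+v\phi(v)\le3vm_h(x).\tag{A.7}$$

By (2.6), $|\hat b_J^M|\le|\hat b_J^{EB}|\le C(1+|\hat b_J|)$ on $G$. The square of this bound is uniformly integrable by (A.6).

*Off $G$.* Let $R^2=(3/c_1)\log\log T$. Then $1/\phi(R+B+\sigma)$ is at most a power of $\log T$, while the conditions in (c) make $\eta$ smaller than every negative power of $\log T$. By (A.6), (A.7), lemma 2 and proposition 1,

$$P(G^c)\le P(|\hat b_J|>R)+\frac{4ED}{\phi(R+B+\sigma)}+P(\hat\sigma^2>2\sigma^2)=O\big((\log T)^{-3}\big).$$

For $z\ge\log T$ we have $k\le e^z$, so summing (A.6) over $j$ gives $P(M>z)\le Cz^{-4}$. Therefore

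$$E(\hat b_J^M)^2\mathbf 1_{G^c}\le(\log T)^2P(G^c)+\int_{\log T}^\infty2zP(M>z)dz\to0.\qquad\square$$

**Proof of proposition 2.** The cosine predictors are bounded and satisfy $X'X/T=I_k$, so assumptions 1 and 2 hold. Because the errors are Gaussian, the $\hat b_j$ are i.i.d. with density $m$ and are independent of $\hat\sigma>0$. The ratio in assumption 4 is identically one. The kernel is Fejér's density, with $\chi_K(s)=(1-|s|)_+$. Assumption 3 holds because $E\hat m(x)=m_h(x)\to m(x)$ and $\operatorname{var}\hat m(x)\le C/(kh)\to0$.

(a) Since $hp\to0$, $\pi L(y/p)/p\to(\sin y)/y$ uniformly in $y$. Condition on $\hat\sigma$ and on values of $\hat b_2,\ldots,\hat b_k$ in $[-1/p,1/p]$, an event of positive probability. Put

$$F(x)=L(0)+\sum_{j\ge2}L(x-\hat b_j).$$

Since $L'(0)=0$, (2.6) reads $\hat b_1^{EB}=\hat b_1+\hat\sigma^2F'(\hat b_1)/F(\hat b_1)$.

The function $(\sin y)/y$ is positive on $[-1,1]$ and negative on $[3\pi/2-1,3\pi/2+1]$. So $F(0)>0>F(3\pi/(2p))$ for large $T$. As $x$ increases to the first positive zero of $F$, $\log F(x)\to-\infty$, so $F'/F$ is not locally integrable. The conditional density of $\hat b_1$ is positive and continuous, and hence $E|\hat b_1^{EB}|=\infty$.

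(b) Now $p\ge1/h$, so $\tilde m=\hat m$ and $q^3=\max_{s\ge0}s^3(1-hs)=27T/256$. Condition on $\hat b_1=x$. Then $\hat m(x)\to m(x)$ in probability. Also, $\hat m'(x)$ is a sum of $k-1$ i.i.d. terms bounded by $C/(kh^2)\to0$. Its mean tends to $m'(x)$ and, since $kh^3=\rho$, its variance tends to $\rho^{-1}m(x)\int K'^2>0$.

By Lindeberg's theorem, $\hat b_1^{EB}$ has a nondegenerate normal conditional limit. Under either truncation $P(M\ge1\mid\hat b_1=x)\to1$, so the conditional probability of $|\hat b_1^M|\ge1$ stays away from zero. Since $|\delta(x)|<1$,

$$\liminf E[(\hat b_1^M-\delta(x))^2\mid\hat b_1=x]>0\qquad\text{for every }x.$$

Here $\delta(\hat b_1)=E(b_1\mid\hat b,\hat\sigma)$, so by symmetry the difference in (2.8) equals $\rho E(\hat b_1^M-\delta(\hat b_1))^2$. By Fatou's lemma its lower limit is positive.

(c) First hold $p$ fixed at a positive integer, so that $\chi_m(p)=e^{-p^2/2}(\sin p)/p\ne0$. Since $E|\hat\chi(s)-\chi_m(s)|\le k^{-1/2}$, the functions $\tilde m$ and $\tilde m'$ converge uniformly, in probability, to $\mu$ and $\mu'$, where

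$$\mu(x)=\frac1{2\pi}\int_{-p}^pe^{isx}\chi_m(s)ds=\chi_m(p)\frac{\sin px}{\pi x}+O(x^{-2})\quad\text{as }|x|\to\infty.$$

The expansion follows by integrating by parts twice. Thus $\mu$ changes sign, and its zeros are isolated because it is analytic.

Since $M\to\infty$ in probability, $\hat b_1^M\Rightarrow Y+\mu'(Y)/\mu(Y)$. As in (a), this limit is not integrable, so the risk tends to infinity by Fatou's lemma. Choose increasing integers $T_n\ge e^n$ such that the risk with $p=n$ exceeds $n$ for all $T\ge T_n$. Setting $p_T=n$ for $T_n\le T<T_{n+1}$ gives the required sequence. $\square$

**Proof of proposition 3.** The proof of theorem 1(a) and (b) uses $\hat m$ only through (2.6) and (A.4), so it suffices to verify (A.4).

(i) By (A.3), whatever the bandwidth,

$$D\le C\int_{-p}^p(1+|s|)|\hat\chi(s)-\chi_m(s)|ds+Ce^{-cp^2}.$$

By (A.2), $ED\le C(p^2T^{-1/2}+T^{-1/4}+p^4/T+e^{-cp^2})\to0$. Also $m_h\to m$ and $m_h'\to m'$ uniformly, in probability.

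(ii) Since $|\chi_{\hat m}-\chi_m|\le\int|\hat m-m|$, Fourier inversion gives

$$E\sup_x\big(|\tilde m-m|+|\tilde m'-m'|\big)(x)\le C(p^2\alpha_T+e^{-cp^2})\to0.$$

The last claim is Scheffé's argument. Under assumption 3, $\alpha_T=2\int E(m-\hat m)_+\to0$ by dominated convergence, since $0\le(m-\hat m)_+\le m$. $\square$

## References

Bercu, B. and W. Bryc (2007), "Asymptotic Results for Empirical Measures of Weighted Sums of Independent Random Variables," *Electronic Communications in Probability* 12, 184-199.

Brown, L.D. and E. Greenshtein (2009), "Nonparametric Empirical Bayes and Compound Decision Approaches to Estimation of a High-Dimensional Vector of Normal Means," *Annals of Statistics* 37, 1685-1704.

Chen, J., N. Deb and N. Ignatiadis (2026), "Normal Approximations in Nonparametric Empirical Bayes," arXiv:2605.31599.

Diggle, P.J. and P. Hall (1993), "A Fourier Approach to Nonparametric Deconvolution of a Density Estimate," *Journal of the Royal Statistical Society, Series B* 55, 523-531.

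Efron, B. (2011), "Tweedie's Formula and Selection Bias," *Journal of the American Statistical Association* 106, 1602-1614.

Fan, J. (1991), "On the Optimal Rates of Convergence for Nonparametric Deconvolution Problems," *Annals of Statistics* 19, 1257-1272.

Freedman, D. and D. Lane (1980), "The Empirical Distribution of Fourier Coefficients," *Annals of Statistics* 8, 1244-1251.

Han, Q. and C.-H. Zhang (2026), "Empirical Bayes for Correlated Gaussian Sequence Model," arXiv:2607.03596.

Hansen, B.E. (2016), "Efficient Shrinkage in Parametric Models," *Journal of Econometrics* 190, 115-132.

Knox, T., J.H. Stock and M.W. Watson (2000), "Empirical Bayes Forecasts of One Time Series Using Many Predictors," preliminary draft, January.

Knox, T., J.H. Stock and M.W. Watson (2001), "Empirical Bayes Forecasts of One Time Series Using Many Predictors," NBER Technical Working Paper 269.

Nagaev, S.V. (1979), "Large Deviations of Sums of Independent Random Variables," *Annals of Probability* 7, 745-789.

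Petrov, V.V. (1975), *Sums of Independent Random Variables*, New York: Springer-Verlag.

Robbins, H. (1956), "An Empirical Bayes Approach to Statistics," *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1, 157-163.

Zhang, C.-H. (1997), "Empirical Bayes and Compound Estimation of Normal Means," *Statistica Sinica* 7, 181-193.
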